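# Pure Differentially Private Mean Estimation in Matrix Multiplication Time: A Huber Loss Approach without Sum-of-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Under pure differential privacy, about $d$ samples suffice to estimate the mean of a $d$-dimensional distribution with bounded covariance. Clipping and adding Laplace noise is fast, but needs about $d^{3/2}$ samples. The known polynomial-time methods that reach $\tilde O(d)$ samples run the exponential mechanism over semidefinite programs. We show that this machinery is unnecessary. Our estimator takes gradient steps on a Huber loss. Each gradient is computed on a random subsample and perturbed by Gaussian noise, whose covariance is a multiple of the identity *minus* the second moment matrix of the sampled gradients. This satisfies pure privacy on every dataset. At constant confidence, the sample size is optimal up to the square root of a logarithm. The cost is one pass over the data plus $\tilde O(d^\omega)$ expected operations, where $\omega$ is the matrix multiplication exponent. Conversely, an algorithm that accesses $\tilde O(d)$ samples through matrix-vector products needs $\tilde\Omega(d)$ products, whereas one product suffices under approximate privacy. The method also gives nearly optimal guarantees for users with unequal sample sizes, and for nonsmooth convex optimization with nearly isotropic gradients.

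## 1 Introduction

Differential privacy (DP) [1] limits what an analysis can reveal about any participant. Its original form, pure DP, allows no failure event, while the relaxed $(\epsilon,\delta)$ form does. A basic test of what the stronger guarantee costs is to estimate, within Euclidean distance $\alpha$, the mean of a distribution on $\mathbb R^d$ with covariance at most $I$. This task is also a subroutine of private covariance estimation [5] and of private gradient methods.

The optimal sample size is of order $d/(\alpha^2\epsilon)$, apart from a term for the prior range of the mean. The estimator that attains it in [2] takes exponential time, and the efficient estimator in the same work needs $d^{3/2}$ in place of $d$. Hopkins, Kamath and Majid [3] closed this gap in polynomial time with a sum-of-squares exponential mechanism. Their solution leaves two issues. Firstly, it samples from a high-dimensional density, and each evaluation of that density solves a semidefinite program. It has remained unknown whether $\tilde O(d)$ samples are compatible with a fast algorithm. Secondly, it bounds the size of the error but gives no smaller bound on the bias. Hence errors cannot be averaged out when the estimator is used inside stochastic gradient descent.

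Our estimator shares its weighted objective with the Huber loss approach of Zhao, Lai, Shen, Li, Wu and Liu [6], which was designed for user-level $(\epsilon,\delta)$-DP. They bound the influence of each user through the connecting point $T$ of a Huber loss. They then let the concentration of the dataset determine the strength of Gaussian noise. In their analysis, $k$ out of $n$ users move the estimate by about $kT/n$. Pure DP has to hide $k\approx d/\epsilon$ users at once [7], and $T$ must be at least about $\sqrt d$. A bound linear in $k$ therefore leads back to $d^{3/2}$.

Our method differs in two ways. The first is that we measure concentration by the matrix $A=\sum_i g_ig_i^\top$ of Huber gradients, since any $k$ gradients have a sum of norm at most $\sqrt{k\|A\|}$. The second is the way the noise responds to the data: its covariance is $2\lambda I-A$. Adding a user then narrows the output distribution in exactly the direction in which that user shifts it. As a result, the density grows by at most a constant factor at every point. Subsampling turns this one-sided bound into pure DP.

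Our contributions are the following.

- We give a pure DP mechanism for sums that uses only subsampling and Cholesky factorization. Its output is sub-Gaussian and nearly unbiased.
- We obtain a pure DP mean estimator with nearly optimal sample size that runs in matrix multiplication time. It extends to users with arbitrary local sample sizes.
- We prove that pure DP requires $\Omega(d^3/n^2)$ matrix-vector products with the data. A polylogarithmic number of products thus cannot break the $d^{3/2}$ barrier by more than logarithmic factors.
- We obtain a one-pass pure DP algorithm for nonsmooth convex optimization, with nearly optimal excess risk for nearly isotropic gradients.

| Method | Samples | Time |
|---|---|---|
| [2] | $\tilde O(d/(\alpha^2\epsilon))$ | exponential |
| Clipping and Laplace noise [2] | $\tilde O(d^{3/2}/(\alpha^2\epsilon))$ | polynomial |
| Sum-of-squares [3] | $\tilde O(d/(\alpha^2\epsilon))$ | polynomially many semidefinite programs |
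| Theorem 2 | $O(d\sqrt{\log d}/(\alpha^2\epsilon))$ | $O(nd)+\tilde O(d^\omega)$ expected, on every input |

The table is for constant confidence and one sample per user. It assumes $\log(R/\alpha)\le\mathrm{poly}(d)$, where $R$ is the prior range, and omits the additive term for that range.

## 2 Related Work

**Pure DP estimation.** After [3], the sum-of-squares method was developed into a general conversion from robustness to privacy, with nearly optimal rates for Gaussians [4]. The estimator of [3] is also used for covariance estimation in [5]. The methods of [3, 4] tolerate adversarial outliers and depend better on very small failure probabilities than ours does. For convex optimization, optimal pure DP rates are known under a bound on the gradient norm [8] or on its moments [9]. Those rates do not exploit a bound on the second moment in each direction.

**Huber loss and user-level DP.** User-level mean estimation is studied in [10, 11, 12]. We take from [6] the weighted Huber objective, the capped weights, and the idea of giving each user its own connecting point. Noisy gradient descent on a Huber loss appears in [13] under Gaussian DP. Shrinking the clipping radius over rounds is the idea of CoinPress [14].

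**Data-dependent noise.** Smooth sensitivity [15], as used in [6], adds more noise when the data are less concentrated. Covariance-aware estimators [16, 17] add Gaussian noise proportional to the sample covariance. These Gaussian mechanisms have $\delta>0$. Our concentration test resembles propose-test-release [18], but its errors cause no privacy failure. The fact that subsampling can upgrade a weaker privacy notion goes back to [19, 20].

**Computational limits.** Nearly linear time robust estimators such as [21] are built from matrix-vector products. Lower bounds for such products through a planted spike appear in [22], and [23] uses group privacy to derive computational hardness. Our lower bound combines these two ideas.

To our knowledge, ours is the first polynomial-time pure DP estimator for this problem that uses $\tilde O(d)$ samples and no semidefinite programming.

## 3 Preliminaries

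A dataset consists of $n$ users. User $i$ holds $m_i$ vectors in $\mathbb R^d$, with average $y_i$. The sizes $m_i$ are public, and $N=\sum_i m_i$. Two datasets are adjacent if they differ only in the vectors of one user. The case $m_i=1$ is ordinary item-level privacy.

**Definition 1** (Pure DP [1]). An algorithm $\mathcal A$ is $\epsilon$-DP if $\mathrm P(\mathcal A(\mathcal D)\in O)\le e^\epsilon\,\mathrm P(\mathcal A(\mathcal D')\in O)$ for all adjacent $\mathcal D,\mathcal D'$ and all measurable $O$.

**Definition 2** (Huber loss). For a connecting point $T>0$, let
$$
\phi_T(s,y)=\begin{cases}\frac12\|s-y\|^2,&\|s-y\|\le T,\\ T\|s-y\|-\frac12T^2,&\|s-y\|>T.\end{cases}
$$
Its negative gradient in $s$ is $\mathrm{Clip}(y-s,T)$, where $\mathrm{Clip}(u,T)=u\min\{1,T/\|u\|\}$.

Privacy must hold for all datasets. The following assumption is used only for accuracy.

**Assumption 1.** All $N$ samples are i.i.d., with mean $\mu$ satisfying $\|\mu\|\le R$ and with covariance $\preceq I$.

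**Notations.** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The symbol $\lesssim$ hides an absolute constant, and $\tilde O$ also hides logarithms. Throughout, $0<\epsilon\le1$ and $\gamma=\epsilon/4$. The target error is $\alpha\le R$ and the failure probability is $\beta\le1/2$. We fix $\omega>2$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. Running time counts exact real operations, including square roots and draws of Bernoulli, exponential and Gaussian variables.

## 4 The Proposed Method

The basic step releases a sum of vectors $g_i$ with $\|g_i\|\le\tau$. It has a second public parameter $\lambda>0$.

> **Mechanism** $\mathrm{Sum}((g_i);\tau,\lambda)$
>
> 1. Put each index into a set $S$ independently with probability $\gamma$. Compute $b_S=\sum_{i\in S}g_i$ and $A_S=\sum_{i\in S}g_ig_i^\top$.
> 2. Draw $\xi\sim\mathrm{Exp}(1)$. If $\|A_S\|+\tau^2\xi\ge\lambda$, return $\bot$.
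> 3. Otherwise return $z\sim\mathcal N(b_S,\ 2\lambda I-A_S)$.

The estimator applies this mechanism to Huber gradients in $L$ rounds. Set
$$
L=\Big\lceil\log_2\frac{2R}{\alpha}\Big\rceil,\qquad \ell=\ln\frac{2dL}{\beta},\qquad K=\frac{160(d+\ell)\sqrt\ell}{\epsilon},\qquad m_c=\frac1{\alpha^2L}.
$$
Let $a_i=\min\{m_i,m_c\}$ and $N_c=\sum_ia_i$. Using only the public sizes, choose disjoint groups of users $I_1,\dots,I_L$ such that
$$
N_t:=\sum_{i\in I_t}a_i\ \ge\ 4Km_c+2^{t-L-2}N_c. \tag{1}
$$
Such groups exist under the sample size conditions of our theorems. Starting from $r_0=R$, define the public sequences
$$
v_t=\frac{1+m_cr_{t-1}^2}{N_t},\qquad r_t^2=Kv_t,\qquad \tau_t^2=\frac{\gamma v_t}{\sqrt\ell},\qquad \lambda_t=2\gamma v_t+\tau_t^2\ell. \tag{2}
$$

Round $t$ takes one private gradient step on
$$
\sum_{i\in I_t}w_i\,\phi_{T_i}(s,y_i),\qquad w_i=\frac{a_i}{N_t},\qquad T_i=\frac{\tau_t}{w_i}.
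$$
Explicitly, let $s_0=0$. In round $t$, compute
$$
g_i=-w_i\nabla\phi_{T_i}(s_{t-1},y_i)=\mathrm{Clip}\big(w_i(y_i-s_{t-1}),\tau_t\big),\qquad i\in I_t,
$$
and $z_t=\mathrm{Sum}((g_i)_{i\in I_t};\tau_t,\lambda_t)$. Set $s_t=s_{t-1}+z_t/\gamma$, or $s_t=s_{t-1}$ if $z_t=\bot$. The estimate is $\hat\mu=s_L$.

No eigenvalue has to be computed. Each round forms one Gram matrix and runs two Cholesky factorizations. Appendix A gives the details.

## 5 Analysis: Balanced Users

We first analyze privacy for an arbitrary dataset, and then accuracy for random samples. The privacy analysis does not depend on the sizes $m_i$.

### 5.1 Privacy

Let $P_S$ be the output law of $\mathrm{Sum}$ given the subsample $S$. We compare $P_{S\cup\{i\}}$ with $P_S$.

*1) Concentrated subsamples.* Suppose that $\|A_{S\cup\{i\}}\|<\lambda$. The two Gaussian distributions in step 3 are then related as follows.

**Lemma 1.** Let $V\succ0$ and $b,g\in\mathbb R^d$. At every point, the density of $\mathcal N(b+g,V)$ is at most $\sqrt{e\,(1+g^\top V^{-1}g)}$ times the density of $\mathcal N(b,V+gg^\top)$.

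The proof is in Appendix B. The lemma explains the minus sign in the noise covariance. With covariance $2\lambda I$ or $2\lambda I+A_S$, the density ratio would be unbounded.

*2) Other subsamples.* If $\|A_{S\cup\{i\}}\|\ge\lambda$, then $P_{S\cup\{i\}}$ puts no mass on $\mathbb R^d$. Only the probability of $\bot$ has to be compared, and the variable $\xi$ makes it change slowly. The two cases give the next lemma.

**Lemma 2.** For every $S$, every $i\notin S$ and every measurable $O\subseteq\mathbb R^d\cup\{\bot\}$, we have $P_{S\cup\{i\}}(O)\le e\,P_S(O)$.

The reverse inequality is false, but it is not needed. With probability $1-\gamma$ user $i$ is left out of the subsample, and this supplies the lower bound on every output probability.

**Theorem 1.** For all $\tau,\lambda>0$, $\mathrm{Sum}$ is $\epsilon$-DP with respect to replacing one vector $g_i$ by another of norm at most $\tau$. The estimator $\hat\mu$ is $\epsilon$-DP.

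Lemma 2 and Theorem 1 are proved in Appendix C.

### 5.2 Accuracy and Running Time

**Lemma 3.** Let the $g_i$ be independent, with $\|g_i\|\le\tau$ and $\gamma\sum_i\mathbb E[g_ig_i^\top]\preceq\nu I$. For any $\ell>0$, let $\lambda=2\nu+\tau^2\ell$, and write $\bar b=\gamma\sum_i\mathbb E g_i$. The output $z$ of $\mathrm{Sum}$ satisfies
$$
\mathrm P(z=\bot)\le de^{-\ell},\qquad \mathrm P\Big(z\ne\bot,\ \|z-\bar b\|^2>4(2\lambda+\nu)(d+\ell)\Big)\le e^{-\ell}.
$$

The proof is in Appendix D. The norm bound $\tau$ enters the error with a factor of about $\sqrt d$, as in the usual Gaussian mechanism. Under Laplace noise this factor is $d$. The price is a term $\sqrt{d\nu}$, which has the same order as the sampling error of the subsample.

Now let all users have $m$ samples. To save time, we first pool them into $\lceil11KL\rceil$ blocks of $\lceil m_c/m\rceil$ users each, discard the rest, and treat every block as one user. Changing a user changes at most one block, so privacy is preserved.

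**Theorem 2.** Suppose that $m_i=m$ for all $i$, and that
$$
n\ \ge\ 12K\Big(\frac1{\alpha^2m}+L\Big)=O\left(\frac{(d+\ell)\sqrt\ell}{\epsilon}\Big(\frac1{\alpha^2m}+\log\frac{2R}\alpha\Big)\right).
$$
The pooled estimator is $\epsilon$-DP. Under Assumption 1, $\|\hat\mu-\mu\|\le\alpha$ with probability at least $1-\beta$. On every input, its running time is $O(Nd)+\tilde O(d^\omega)$ in expectation and $O(Nd)+\tilde O(d^\omega/\epsilon)$ in the worst case.

The proof is in Appendix E.

**Remark 1.** Suppose that $\beta$ is constant and $\log(R/\alpha)\le\mathrm{poly}(d)$. By Theorem 4 below, both terms of the sample size are optimal up to a factor $O(\sqrt{\log d})$.

**Remark 2.** With $m=1$, this is the problem of [3]. For $\beta\ge1/\mathrm{poly}(d)$, Theorem 2 matches their sample size up to logarithms. Their semidefinite programs and log-concave sampler are replaced by polylogarithmically many matrix products.

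## 6 Analysis: Imbalanced Users

For unequal sizes, the weights and connecting points are chosen so that $w_iT_i$ is the same for all users in a round. A user with more samples gets a larger weight and a smaller connecting point, up to the cap $m_c$.

**Theorem 3.** Suppose that
$$
\sum_{i=1}^n\min\Big\{\alpha^2m_i,\frac1L\Big\}\ \ge\ 11K. \tag{3}
$$
Under Assumption 1, the estimator of Section 4 satisfies $\|\hat\mu-\mu\|\le\alpha$ with probability at least $1-\beta$. On every input, its running time is $O(Nd+\epsilon nd^{\omega-1})$ in expectation and $O(Nd+nd^{\omega-1})$ in the worst case.

The proof is in Appendix E. No bound on the degree of imbalance is required. Condition (3) is also necessary up to logarithms, for every sequence of sizes.

**Theorem 4.** Let $d\ge2$ and $\alpha\le\min\{1,R\}/4$. Suppose that an $\epsilon$-DP estimator has error at most $\alpha$ with probability at least $2/3$ for every distribution in Assumption 1. Then
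$$
\sum_{i=1}^n\min\{\alpha^2m_i,1\}\ge\frac d{256\,\epsilon}\qquad\text{and}\qquad \epsilon n\ge d\ln\frac R{2\alpha}-\frac12 .
$$

Appendix F proves this by adapting the packing argument of [2, 7] to unequal sizes.

## 7 Analysis: Matrix-Vector Complexity

It is natural to ask whether the Gram matrix can be avoided, for example by using power iteration in step 2. We show that no algorithm based on a few matrix-vector products can work.

Let $m_i=1$, and let the samples be the rows of $X\in\mathbb R^{n\times d}$. A *matrix-vector algorithm* sees $X$ only through adaptively chosen products $Xu$ and $X^\top w$. Its other computation is unrestricted. We require privacy only among datasets whose rows have norm at most $4\sqrt d$, so that clipping is free.

**Theorem 5.** Let $d\le n\le d^{3/2}/36$, and let a matrix-vector algorithm be $1$-DP on these datasets. Suppose that for every $\|\mu\|\le16$, given $n$ samples from $\mathcal N(\mu,I)$, with probability at least $1/2$ it uses at most $q$ products and returns a point within distance $1$ of $\mu$. Then
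$$
q\ \ge\ \frac{d^3}{576\,n^2}.
$$

The proof is in Appendix G. Intuitively, a group of $d/8$ rows can shift the sample mean in any of exponentially many directions. Pure DP forces the algorithm to discount such a group, except with probability $e^{-\Omega(d)}$. A few products cannot provide that much confidence.

**Remark 3.** Both ends of the range are tight up to logarithms. With $n=O(d^{3/2})$, the single product $X^\top\mathbf 1$ and Laplace noise suffice. With $n=\tilde O(d)$, Theorem 5 requires $\tilde\Omega(d)$ products, and $d$ products reveal all of $X$. Under $(1,\delta)$-DP, in contrast, one product and Gaussian noise suffice with $n=O(d\sqrt{\log(1/\delta)})$.

## 8 Application: Convex Optimization

Apart from the rare output $\bot$, the mechanism $\mathrm{Sum}$ is unbiased. Its errors therefore average out over the steps of a gradient method. Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter at most $B$. Given $n$ i.i.d. samples, we wish to minimize $F(\theta)=\mathbb E f(\theta;x)$ over $\Theta$.

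**Assumption 2.** Each $f(\cdot;x)$ is convex, with subgradients satisfying $\|\nabla f(\theta;x)\|\le G$, where $G\ge1$. Moreover, $\mathbb E[\nabla f(\theta;x)\nabla f(\theta;x)^\top]\preceq I$ for all $\theta\in\Theta$.

An example is the hinge loss with isotropic features of norm $O(\sqrt d)$.

**Theorem 6.** There is a polynomial-time $\epsilon$-DP algorithm that evaluates at most one subgradient per sample and, under Assumption 2, satisfies
$$
\mathbb EF(\hat\theta)-\min_\Theta F\ \lesssim\ B\sqrt{\frac{d+G^2\ln(4dn/\epsilon)}{\epsilon n}}.
$$
Conversely, let $\Theta$ be the unit ball, $d\ge8$, and $d\le16\epsilon n\le dG^2$. Then every $\epsilon$-DP algorithm has expected excess risk at least $\frac1{400}\sqrt{d/(\epsilon n)}$ on some instance satisfying Assumption 2.

The proof is in Appendix H. For $G$ of order $\sqrt d$, the bounds match up to the square root of a logarithm throughout $d\lesssim\epsilon n\lesssim d^2$. The general Lipschitz rate [8] has privacy term $BGd/(\epsilon n)$, which is nontrivial here only when $n\gtrsim d^{3/2}/\epsilon$.

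## 9 Conclusion

Pure DP mean estimation with nearly optimal sample size is possible in matrix multiplication time, and it is impossible with few matrix-vector products. The algorithm combines Huber gradients with Gaussian noise from which their second moment matrix has been subtracted. The same mechanism handles imbalanced users and nonsmooth convex optimization.

**Limitations:** (1) Unlike [3, 4], the estimator does not tolerate a constant fraction of outliers. Its sample size also has a factor $\sqrt{\log(1/\beta)}$, where theirs has an additive term. (2) For Gaussian data, [4] has a better joint dependence on $\alpha$ and $\epsilon$. (3) Theorem 5 does not cover algorithms that read individual entries of the data. (4) We assume exact real arithmetic and report no experiments.

## Appendix A: Implementation

Computing all averages $y_i$ and gradients $g_i$ takes $O(Nd)$ operations. Forming $A_S$ takes $\lceil|S|/d\rceil$ products of $d\times d$ matrices.

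Step 2 asks whether $(\lambda-\tau^2\xi)I-A_S$ is positive definite. Step 3 needs a Cholesky factor of $2\lambda I-A_S$. A symmetric block matrix is positive definite exactly when its leading block and the corresponding Schur complement are. Recursing on these two blocks decides positive definiteness, and returns the factor and its inverse, in $O(d^\omega)$ operations, as in [24].

Let $S_t$ be the subsample in round $t$. The total cost is
$$
O\Big(Nd+d^{\omega-1}\sum_t|S_t|+Ld^\omega\Big).
$$
The groups are disjoint, so $\sum_t|S_t|$ is at most $n$ and has expectation at most $\gamma n$. Condition (3) implies $n\ge11KL$, and hence $Ld\le\epsilon n$. This gives the running times in Theorem 3.

## Appendix B: Proof of Lemma 1

Fix a point $z$ and write $x=z-b-g$. For any $M\succ0$, we have $y^\top M^{-1}y=\max_u\{2\langle u,y\rangle-u^\top Mu\}$. Therefore
$$
\begin{aligned}
(x+g)^\top(V+gg^\top)^{-1}(x+g)&=\max_u\Big\{2\langle u,x\rangle-u^\top Vu+2\langle u,g\rangle-\langle u,g\rangle^2\Big\}\\
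&\le x^\top V^{-1}x+1,
\end{aligned}
$$
because $2t-t^2\le1$. So the ratio of the exponential factors of the two densities is at most $e^{1/2}$. The ratio of their normalizing factors is
$$
\sqrt{\det(V+gg^\top)/\det V}=\sqrt{1+g^\top V^{-1}g}.\qquad\square
$$

## Appendix C: Proof of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Write $S'=S\cup\{i\}$. The probability of returning $\bot$ is
$$
\pi_S=\min\big\{1,\exp\big((\|A_S\|-\lambda)/\tau^2\big)\big\}. \tag{4}
$$
Since $\|A_S\|\le\|A_{S'}\|\le\|A_S\|+\tau^2$, we have $\pi_S\le\pi_{S'}\le e\,\pi_S$. This proves the claim for the output $\bot$.

If $\|A_{S'}\|\ge\lambda$, then $P_{S'}(\mathbb R^d)=0$ and we are done. Otherwise let $V=2\lambda I-A_{S'}\succ\lambda I$. Since $\|g_i\|^2\le\|A_{S'}\|<\lambda$, we have $g_i^\top V^{-1}g_i\le1$. The restrictions of $P_{S'}$ and $P_S$ to $\mathbb R^d$ are
$$
(1-\pi_{S'})\,\mathcal N(b_S+g_i,V)\qquad\text{and}\qquad(1-\pi_S)\,\mathcal N(b_S,V+g_ig_i^\top).
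$$
By Lemma 1 and $1-\pi_{S'}\le1-\pi_S$, the first is at most $\sqrt{2e}<e$ times the second. $\square$

**Proof of Theorem 1.** Let two inputs differ only in $g_i$. Let $S$ be a rate-$\gamma$ subsample of the other indices, and let $P_-=\mathbb E_SP_S$. This law is the same for both inputs. For either input, the output law is
$$
P=(1-\gamma)P_-+\gamma\,\mathbb E_SP_{S\cup\{i\}}.
$$
By Lemma 2, $(1-\gamma)P_-\le P\le(1-\gamma+e\gamma)P_-$. Hence the two output laws differ by a factor of at most
$$
1+\frac{e\gamma}{1-\gamma}\le1+\frac e3\,\epsilon\le e^\epsilon.
$$

For $\hat\mu$, note that a user belongs to at most one group $I_t$. Given the earlier outputs, that user affects only its own vector $g_i$ in round $t$, and $\|g_i\|\le\tau_t$ always holds. The conditional laws of all other rounds are unchanged. Thus $(z_1,\dots,z_L)$ is $\epsilon$-DP, and $\hat\mu$ is a function of it. $\square$

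## Appendix D: Proof of Lemma 3

**Probability of $\bot$.** Apply Lemma 4 (Appendix I) to the matrices $\mathbf 1\{i\in S\}\,g_ig_i^\top/\tau^2$. With (4), this gives
$$
\mathrm P(z=\bot)\le e^{-\lambda/\tau^2}\,\mathbb E\operatorname{tr}e^{A_S/\tau^2}\le d\exp\frac{(e-1)\nu-\lambda}{\tau^2}\le de^{-\ell}.
$$

**Deviation.** We use an inequality of the type employed by Catoni [25]:
$$
e^{t-t^2/2}\le1+t+t^2/2\qquad(t\in\mathbb R).
$$
For $t\ge0$ it follows from $\ln(1+t)\ge t-t^2/2$. For $t<0$ it follows from $e^t\le1+t+t^2/2$.

Fix $u\in\mathbb R^d$ and put $t_i=\langle u,g_i\rangle$. Condition on the $g_i$, $S$ and $\xi$. If step 3 is reached, the conditional expectation of $e^{\langle u,z\rangle}$ is
$$
\exp\Big(\lambda\|u\|^2+\sum_{i\in S}\big(t_i-t_i^2/2\big)\Big).
$$
This expression is positive whether or not step 3 is reached. By independence,
$$
\begin{aligned}
\mathbb E\big[e^{\langle u,z\rangle}\mathbf 1\{z\ne\bot\}\big]&\le e^{\lambda\|u\|^2}\prod_i\Big(1+\gamma\,\mathbb E\big[t_i+t_i^2/2\big]\Big)\\
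&\le\exp\Big(\langle u,\bar b\rangle+\frac{\sigma^2}2\|u\|^2\Big),
\end{aligned}
$$
where $\sigma^2=2\lambda+\nu$. Multiply by $e^{-\langle u,\bar b\rangle}$ and average over $u\sim\mathcal N(0,I/(2\sigma^2))$. This yields
$$
\mathbb E\Big[\exp\Big(\frac{\|z-\bar b\|^2}{4\sigma^2}\Big)\mathbf 1\{z\ne\bot\}\Big]\le2^{d/2}.
$$
By Markov's inequality, the probability in the lemma is at most $2^{d/2}e^{-d-\ell}\le e^{-\ell}$. $\square$

## Appendix E: Proof of Theorems 2 and 3

We prove Theorem 3 first. Its running times were shown in Appendix A. Condition (3) is equivalent to
$$
N_c\ge11K/\alpha^2=11KLm_c.
$$

**Existence of the groups.** Fill the groups one at a time, stopping each as soon as (1) holds. Each group exceeds its target by at most $m_c$. The total weight needed is therefore at most
$$
L(4K+1)m_c+\frac{N_c}2\le\frac{5N_c}{11}+\frac{N_c}2<N_c.
$$

**One round.** Condition on the first $t-1$ rounds, and suppose that $\|s_{t-1}-\mu\|\le r_{t-1}$. The users in $I_t$ are independent of these rounds. Put $x_i=w_i(y_i-s_{t-1})$, so that $g_i=\mathrm{Clip}(x_i,\tau_t)$ and $\sum_{i\in I_t}\mathbb Ex_i=\mu-s_{t-1}$. By Assumption 1,
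$$
\mathbb E[g_ig_i^\top]\preceq\mathbb E[x_ix_i^\top]\preceq c_iI,\qquad c_i=w_i^2\Big(\frac1{m_i}+r_{t-1}^2\Big).
$$
Since $a_i\le m_i$ and $a_i\le m_c$,
$$
\sum_{i\in I_t}c_i\le\sum_{i\in I_t}\frac{a_i(1+m_cr_{t-1}^2)}{N_t^2}=v_t.
$$

*Bound of the bias.* For a unit vector $u$, the Cauchy–Schwarz and Markov inequalities give
$$
|\mathbb E\langle u,x_i-g_i\rangle|\le\mathbb E\big[|\langle u,x_i\rangle|\,\mathbf 1\{\|x_i\|>\tau_t\}\big]\le\sqrt{c_i}\cdot\frac{\sqrt{dc_i}}{\tau_t}.
$$
Summing over $i$ and using (2),
$$
\Big\|\sum_{i\in I_t}\mathbb Eg_i-(\mu-s_{t-1})\Big\|^2\le\frac{dv_t^2}{\tau_t^2}=\frac{d\sqrt\ell\,v_t}\gamma. \tag{5}
$$

*Bound of the noise.* Lemma 3 applies with $\nu=\gamma v_t$. Since $\ell\ge1$, we have $2\lambda_t+\nu=\nu(5+2\sqrt\ell)\le7\nu\sqrt\ell$. Thus, except with probability $(d+1)e^{-\ell}\le\beta/L$, we have $z_t\ne\bot$ and
$$
\Big\|\frac{z_t}\gamma-\sum_{i\in I_t}\mathbb Eg_i\Big\|^2\le\frac{28(d+\ell)\sqrt\ell\,v_t}\gamma. \tag{6}
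$$
Combining (5) and (6) with $(1+\sqrt{28})^2<40$,
$$
\|s_t-\mu\|^2\le\frac{40(d+\ell)\sqrt\ell}\gamma\,v_t=Kv_t=r_t^2.
$$

**All rounds.** Initially $\|s_0-\mu\|\le r_0$. By induction and a union bound, $\|s_L-\mu\|\le r_L$ with probability at least $1-\beta$. From (1) and (2),
$$
r_t^2\le\frac{r_{t-1}^2}4+\frac{2^{L-t+2}K}{N_c}.
$$
Unrolling the recursion,
$$
r_L^2\le4^{-L}R^2+\frac{4K}{N_c}\sum_{j\ge0}2^{-j}\le\frac{\alpha^2}4+\frac{8\alpha^2}{11}<\alpha^2.
$$
This proves Theorem 3.

**Proof of Theorem 2.** The number of users needed for pooling is
$$
\lceil11KL\rceil\Big\lceil\frac{m_c}m\Big\rceil\le12KL\Big(1+\frac1{\alpha^2Lm}\Big)\le n.
$$
Each block has at least $m_c$ samples, so it contributes $1/L$ to the left side of (3). Hence (3) holds for the blocks. Apply Theorems 1 and 3 with $\lceil11KL\rceil=\tilde O(d/\epsilon)$ users. $\square$

## Appendix F: Proof of Theorem 4

By a volume argument, the unit ball contains at least $\rho^{-d}$ points with pairwise distances greater than $\rho$.

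Take such a set $U$ with $\rho=1/2$, and let $p=16\alpha^2\le1$. For $u\in U$, let $Q_u$ put mass $p$ at $u/\sqrt p$ and mass $1-p$ at $0$. Its mean is $4\alpha u$ and its covariance is at most $I$, so Assumption 1 holds. The closed balls $O_u$ of radius $\alpha$ around these means are disjoint.

Let $M=\sum_i\min\{\alpha^2m_i,1\}$. Under $Q_u$, the expected number of users with a nonzero sample is at most $\sum_i\min\{pm_i,1\}\le16M$. This number exceeds $64M$ with probability at most $1/4$. Let $\mathcal D_0$ be the all-zero dataset. By group privacy,
$$
\frac23\le\frac14+e^{64\epsilon M}\,\mathrm P(\mathcal A(\mathcal D_0)\in O_u).
$$
Summing over $u$ gives $64\epsilon M\ge d\ln2-\ln(12/5)\ge d/4$ for $d\ge2$. This is the first claim.

For the second claim, take point masses at $(R/(2\alpha))^d$ or more points of the ball of radius $R$, with pairwise distances greater than $2\alpha$. Every dataset differs from $\mathcal D_0$ in at most $n$ users. Hence $\frac23e^{-\epsilon n}(R/(2\alpha))^d\le1$. Since $\ln(3/2)<1/2$, the claim follows. $\square$

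## Appendix G: Proof of Theorem 5

The range of $n$ implies $\sqrt d\ge36$. Let $k=\lfloor d/8\rfloor\ge d/9$ and $\rho=2n/k\le\sqrt d/2$. Draw the following independently:

- $\mu$, uniform in the ball of radius $16$;
- $u$, uniform on the unit sphere;
- $J$, a uniform subset of $[n]$ of size $k$;
- $W\in\mathbb R^{n\times d}$, with i.i.d. standard Gaussian entries.

Put $\mu'=\mu-2u$ and $h=\mathbf 1_J-\frac kn\mathbf 1$. Define three datasets:
$$
X^0=\mathbf 1\mu^\top+W,\qquad X^1=X^0+\rho hu^\top,\qquad X^2=\mathbf 1\mu'^\top+W.
$$
Then $X^1=X^2+\rho\mathbf 1_Ju^\top$, so $X^1$ and $X^2$ differ in $k$ rows. Let $\mathrm P_j$ be the joint law of $(\mu,u,J)$, the random seed and the query answers when the algorithm runs on $X^j$. Let $E$ be the event that the output is within distance $1$ of $\mu$.

**Bound of $\mathrm P_2(E)$.** Consider the product law in which $\mu'$ is uniform in the ball of radius $18$ and $u$ is independent and uniform on the sphere. The true law of $(\mu',u)$ has density at most $(18/16)^d\le e^{d/8}$ with respect to it.

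Under the product law, $u$ is independent of $\mu'$ and of the output $\hat\mu$ on $X^2$. The event $E$ says that $u$ is within distance $1/2$ of $(\hat\mu-\mu')/2$. By Lemma 5, this has probability at most $e^{-3d/8}$. Therefore $\mathrm P_2(E)\le e^{-d/4}$.

**Bound of $\mathrm P_1(E)$.** We have $\|\mu'\|+\rho\le\sqrt d$. So all rows of $X^1$ and $X^2$ have norm at most $4\sqrt d$, unless some row of $W$ has norm above $3\sqrt d$. By Gaussian concentration, the latter has probability at most $ne^{-2d}$. Group privacy gives
$$
\mathrm P_1(E)\le e^k\,\mathrm P_2(E)+ne^{-2d}\le2e^{-d/8}.
$$

**Lower bound of the divergence.** From now on, stop the algorithm if it asks for more than $q$ products. Let $E'$ be the event that it finishes within this limit and $E$ holds. Then $\mathrm P_0(E')\ge1/2$ and $\mathrm P_1(E')\le2e^{-d/8}$. By data processing,
$$
\mathrm{KL}(\mathrm P_0\|\mathrm P_1)\ge\mathrm P_0(E')\ln\frac1{\mathrm P_1(E')}-\ln2\ge\frac d{16}-\frac32\ln2\ge\frac d{32}. \tag{7}
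$$

**Upper bound of the divergence.** Condition on $(\mu,u,J)$ and the seed. The first $j$ answers reveal the orthogonal projection of the data matrix onto a subspace $\mathcal U_j\subseteq\mathbb R^{n\times d}$. This subspace is determined by the first $j-1$ answers.

Given those $j-1$ answers, the component of the data in $\mathcal U_j\cap\mathcal U_{j-1}^\perp$ is Gaussian with identity covariance under both laws. Its two means differ by the projection of $\rho hu^\top$ onto that subspace. The chain rule therefore gives
$$
\mathrm{KL}(\mathrm P_0\|\mathrm P_1)=\frac{\rho^2}2\,\mathbb E_0\big\|\Pi(hu^\top)\big\|_F^2,
$$
where $\Pi$ projects onto the final subspace.

Let $\Pi_l$ and $\Pi_r$ project onto the spans of the query vectors in $\mathbb R^n$ and in $\mathbb R^d$. Their ranks $q_l$ and $q_r$ add up to at most $q$. Since $\Pi(Y)=\Pi_lY+(I-\Pi_l)Y\Pi_r$,
$$
\|\Pi(hu^\top)\|_F^2\le\|\Pi_lh\|^2+\|h\|^2\|\Pi_ru\|^2.
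$$
Under $\mathrm P_0$, the queries are independent of $(u,J)$. We have $\|h\|^2=k(n-k)/n\le k$ and $\mathbb E[uu^\top]=I/d$. By exchangeability,
$$
\mathbb E[hh^\top]=\frac{\|h\|^2}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)\preceq\frac knI.
$$
Using $n\ge d$, we obtain
$$
\mathrm{KL}(\mathrm P_0\|\mathrm P_1)\le\frac{\rho^2k}2\,\mathbb E_0\Big[\frac{q_l}n+\frac{q_r}d\Big]\le\frac{2n^2q}{kd}\le\frac{18n^2q}{d^2}.
$$
Together with (7), this gives $q\ge d^3/(576n^2)$. $\square$

## Appendix H: Proof of Theorem 6

**Upper bound.** The vector $\nabla F(\theta):=\mathbb E\nabla f(\theta;x)$ is a subgradient of $F$, and Assumption 2 gives $\|\nabla F(\theta)\|\le1$. Set
$$
\ell'=\ln\frac{dn}\gamma,\qquad k=\Big\lceil\frac{G^2\ell'}\gamma\Big\rceil,\qquad\nu=\gamma k,\qquad\lambda=2\nu+G^2\ell'\le3\nu.
$$
If $n<k$, any fixed point has excess risk at most $B\le B\sqrt{k/n}$, which is within the claimed bound.

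Otherwise form $J=\lfloor n/k\rfloor\ge n/(2k)$ disjoint batches of size $k$. At step $t$, apply $\mathrm{Sum}(\cdot\,;G,\lambda)$ to the subgradients of batch $t$ at $\theta_t$. Let $\hat g_t=z/\nu$, or $\hat g_t=0$ if $z=\bot$. Let $\theta_{t+1}$ be the projection of $\theta_t-\eta\hat g_t$ onto $\Theta$. Return the average $\hat\theta$ of $\theta_1,\dots,\theta_J$. Privacy follows as in Theorem 1, because the batches are disjoint.

Condition on $\theta_t$. Lemma 3 gives $\mathrm P(z=\bot)\le\gamma/n$. The Gaussian noise is centered, $\mathbb Eb_S=\nu\nabla F(\theta_t)$, and $\|b_S\|\le kG$. Hence
$$
\|\mathbb E\hat g_t-\nabla F(\theta_t)\|\le\frac{kG}\nu\cdot\frac\gamma n=\frac Gn.
$$
Also $\mathbb E\|b_S\|^2\le\nu^2+\nu d$, and the noise covariance has trace at most $2\lambda d$. Hence
$$
\mathbb E\|\hat g_t\|^2\le1+\frac{7d}\nu=:H^2.
$$

Let $\theta^*$ minimize $F$. Projection is nonexpansive, so
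$$
\langle\hat g_t,\theta_t-\theta^*\rangle\le\frac{\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2}{2\eta}+\frac\eta2\|\hat g_t\|^2.
$$
Take expectations, sum over $t$, and choose $\eta=B/(H\sqrt J)$. By convexity,
$$
\mathbb EF(\hat\theta)-F(\theta^*)\le\frac{BH}{\sqrt J}+\frac{BG}n\le B\sqrt{\frac{2k+14d/\gamma}n}+\frac{BG}n.
$$
Since $k\le2G^2\ell'/\gamma$, the upper bound follows.

**Lower bound.** By Lemma 5, a maximal set $U$ of unit vectors with pairwise distances greater than $1/2$ has at least $e^{3d/8}$ elements. Let $p=d/(16\epsilon n)$, so that $p\le1$ and $1/\sqrt p\le G$. For $u\in U$, use the distribution $Q_u$ of Appendix F with this $p$, and the loss $f(\theta;x)=-\langle\theta,x\rangle$. Assumption 2 holds, and the excess risk of $\theta$ is
$$
\sqrt p\,\big(1-\langle\theta,u\rangle\big)\ge\frac{\sqrt p}2\|\theta-u\|^2.
$$

Suppose that the expected excess risk is below $\sqrt p/100$ for every $u$. By Markov's inequality, $\|\hat\theta-u\|\le1/4$ with probability at least $2/3$. These events are disjoint for different $u$. With probability at least $3/4$, there are at most $4np$ nonzero samples. The argument of Appendix F then gives
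$$
\frac d4=4\epsilon np\ge\frac{3d}8-\ln\frac{12}5,
$$
which is false for $d\ge8$. Finally, $\sqrt p/100=\frac1{400}\sqrt{d/(\epsilon n)}$. $\square$

## Appendix I: Common Lemmas

**Lemma 4** (Matrix Chernoff bound in moment form; [26], Lemmas 3.4 and 5.8). Let $M_i$ be independent random $d\times d$ matrices with $0\preceq M_i\preceq I$. Then
$$
\mathbb E\operatorname{tr}\exp\Big(\sum_iM_i\Big)\le d\exp\Big((e-1)\Big\|\sum_i\mathbb EM_i\Big\|\Big).
$$

**Lemma 5.** If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathrm P(\|u-c\|\le1/2)\le e^{-3d/8}$ for every $c\in\mathbb R^d$.

*Proof.* The event implies $c\neq0$ and $2\langle u,c\rangle\ge\|c\|^2+3/4\ge\sqrt3\,\|c\|$. The spherical cap bound [27] states that $\mathrm P(\langle u,a\rangle\ge t)\le e^{-dt^2/2}$ for every unit vector $a$ and every $0\le t<1$. Apply it with $a=c/\|c\|$ and $t=\sqrt3/2$. $\square$
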